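\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}

\newcommand{\prf}[1][]{\noindent {\bf Proof{#1}:} }
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bX}{\mathbf{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Testing for linearity in boundary regression without smoothness: minimax rates in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We test whether the boundary in a regression model with one-sided errors is an affine function of $d$ random covariates. Suppose that the design is log-concave and that the conditional error density is Lipschitz continuous near its endpoint, where its value lies in a known interval $[\gamma_0,\gamma_1]\subset(0,\infty)$. Fix $\eta\in(0,\gamma_0/\gamma_1)$. For $d\le n^{2/3}$, a test built from one linear program and one least squares fit detects every measurable function that no affine function approximates within $Cd^{3/4}/n$ on a set of design probability $\eta$. Thus no smoothness is needed and there is no curse of dimensionality. The rate $d^{3/4}/n$ is minimax optimal, and for $\eta>\gamma_0/\gamma_1$ no test works at any separation. The same rate is minimax in $\mathcal L^2$ against polynomials of any fixed degree at least two. We obtain corresponding rates for every known sharpness $\alpha\in(0,2)$ of the errors, and a version of the test with asymptotically exact size.
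\end{abstract}

\section{Introduction}

In a \emph{boundary regression model} the regression function marks the upper edge of the data instead of their centre. We study the random design version
\[ Y_i=g(X_i)+\epsilon_i,\quad i=1,\dots,n, \]
in which the pairs $(X_i,\epsilon_i)$ are i.i.d., $X_i$ has an unknown distribution $\mu$, and the errors are negative with $\Pb(\epsilon_i>-s\mid X_i=x)\approx\gamma(x)s^\alpha$ for small $s>0$. The exponent $\alpha$ is called the sharpness. The value $\alpha=1$ corresponds to an error density with a jump at zero. Estimators of a smooth $g$ are analysed in \cite{HvK09}, \cite{JMR14}, \cite{DNS19} and \cite{STM22}.

Less is known about goodness-of-fit. In a univariate Poisson model with known intensity, Rei{\ss} and Wahl \cite{RW19} test a single function against H\"older alternatives of order $\beta\le1$ and find the $\mathcal L^2$-separation rate $n^{-(\beta+1/4)/(\beta+1)}$. Prompted by the nearly linear growth of record life expectancy, Kampf and Meister \cite{KM20} test whether $g$ is affine. For one covariate and identically distributed errors with $\alpha=1$ they establish the asymptotic level and consistency. Among other things they ask about general linear hypotheses, other values of $\alpha$, spatial designs, exact size under irregular designs, and minimax optimality.

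Both papers start from a nonparametric estimator of $g$. Such estimators need smoothness, and their accuracy decays quickly with the number of covariates. In mean regression with unknown variance some restriction of this kind cannot be avoided, because a rough function cannot be told from additional noise. We show that the situation is different at a boundary.

Let $\Theta$ be a linear space of functions, for instance the affine functions on $\mathbb R^d$. For $\eta\in(0,1)$ put
\begin{equation}\label{e:Delta}
\Delta_\eta(g):=\inf\big\{r\ge0\mid \mu(|g-\theta|\le r)\ge\eta\mbox{ for some }\theta\in\Theta\big\}.
\end{equation}
So $\Delta_{1/2}(g)$ is the smallest median absolute deviation of $g$ from $\Theta$. We consider
\[ H_0:\ g\in\Theta\quad\mbox{vs.}\quad H_1:\ g\mbox{ is measurable and }\Delta_\eta(g)\ge r. \]
To describe the results, take the affine hypothesis, a log-concave design in dimension $d\le n^{2/3}$, and errors with $\Pb(\epsilon_i>-s\mid X_i=x)=\gamma(x)s+O(s^2)$. This is the expansion assumed in \cite{KM20}, except that $\gamma$ may now be any function with values in a known interval $[\gamma_0,\gamma_1]\subset(0,\infty)$.
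\begin{enumerate}[(i)]
\item If $\eta<\gamma_0/\gamma_1$, the minimax separation rate is $d^{3/4}/n$, with no logarithmic gap. For fixed $d$ this is the parametric rate.
\item If $\eta>\gamma_0/\gamma_1$, no test is better than guessing, however large $r$ is.
\item Against polynomials of fixed degree $p\ge2$ the minimax rate in $\mathcal L^2(\mu)$ is again $d^{3/4}/n$, and the optimal test does not depend on $p$.
\end{enumerate}
For comparison, a Gaussian sequence model with about $d^p$ coefficients has the separation rate $d^{p/4}/\sqrt n$, see \cite{Ba02}. Moreover, for Gaussian design and uniform errors the coefficients of a linear function cannot be estimated with an error of smaller order than $d/n$, see \cite[Theorem 1.8]{CS26}. So the test detects departures from the model that are smaller than the error made in fitting it.

Our statistic uses the observations above a slightly lowered linear fit. For $\alpha=1$ their heights above this fit are almost uniformly distributed. Hence their variance is determined by their mean, whatever $\gamma$ is, and any excess in the residual sum of squares is due to $g$. For the lower bound we let the unknown linear part absorb the observations closest to the boundary. The other observations form a regular location model.

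Several ingredients are borrowed. Correcting a bias by the observations beyond a pilot curve goes back to \cite{RS17} and \cite{RW19}, and it is combined with sample splitting and a projection in \cite{KM20}. The relation between the first two moments of excesses underlies the moment estimator in \cite{HW87}. Diagonal corrections of quadratic forms are standard, see e.g.\ \cite{KSS20}. Additive noise at the edge of a support is studied in \cite{HS02} and \cite{SvB10}. In mean regression it is known that the quality of a linear fit can be easier to assess than the fit itself \cite{KV18}. A split of the error distribution into a regular and a rare singular part is used in \cite{CS26} to bound estimation errors from below.

Section \ref{s:methodology} introduces the tests, and Section \ref{s:asymptotic} states the upper bound, the limit distribution and the lower bounds. Limitations and open questions are collected in Section \ref{s:discuss}. All proofs are in the appendix.

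\section{Methodology}\label{s:methodology}

The design points may take values in any measurable space, and $\|\cdot\|_q$ denotes the norm of $\mathcal L^q(\mu)$. The hypothesis $\Theta$ is a $D$-dimensional subspace of $\mathcal L^2(\mu)$ that contains the constants. We take $n$ even and $\alpha>0$ known, and we write
\[ \zeta_i:=-\epsilon_i>0,\qquad G_x(s):=\Pb(\zeta_i<s\mid X_i=x). \]

From the observations with even indices we compute the linear programming estimator of \cite{AC68}, see also \cite{Sm94}. It is a measurably chosen solution $\hat\theta$ of
\[ \mbox{minimize }\sum_{i\text{ even}}\theta(X_i)\quad\mbox{over all }\theta\in\Theta\mbox{ with }\theta(X_i)\ge Y_i\mbox{ for all even }i. \]
We lower $\hat\theta$ by an amount $t>0$. It is convenient to express $t$ through
\[ k:=\tfrac n2\,t^\alpha, \]
which under $H_0$ is the order of the number of observations that we retain. For odd $i$ put
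\[ W_i:=Y_i-\hat\theta(X_i)+t,\qquad S:=\{i\text{ odd}\mid W_i>0\},\qquad N:=\#S. \]
Let $M$ be the orthogonal projection of $\mathbb R^S$ onto the orthogonal complement of $\{(\theta(X_i))_{i\in S}\mid\theta\in\Theta\}$, and let $W:=(W_i)_{i\in S}$. Then $|MW|^2$ is the residual sum of squares of a least squares fit to the retained observations. The test statistic is
\begin{equation}\label{e:T}
T:=(\alpha+1)^2|MW|^2-c_\alpha\sum_{i\in S}M_{ii}W_i^2,\qquad c_\alpha:=\frac{\alpha(\alpha+1)}2.
\end{equation}

To explain this choice, let $\mathcal F$ be the $\sigma$-field generated by the even observations, all design points and the set $S$. Put
\[ v_i:=g(X_i)-\hat\theta(X_i)+t, \]
so that $W_i=v_i-\zeta_i$.

\begin{prop}\label{p:unbiased}
On the event that $G_{X_i}(s)$ is proportional to $s^\alpha$ on $[0,v_i]$ for every $i\in S$, we have
\[ \Ex[T\mid\mathcal F]=|Mv|^2=\min_{\theta\in\Theta}\sum_{i\in S}\big(g(X_i)-\theta(X_i)\big)^2. \]
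\end{prop}

The constants of proportionality do not enter $T$, so they need not be estimated. Nor do we need the lowered fit to lie below $g$, since points with $v_i\le0$ are never retained.

If $g$ is far from $\Theta$, the set $S$ may represent only a small part of the design. Then either $S$ is small or there are many or large excesses over $\hat\theta$. We therefore put
\[ \gamma_*:=\frac{\gamma_0+\eta\gamma_1}2,\qquad V:=\sum_{i\in S}(W_i/t)^4\,\mathbf 1_{\{W_i>t\}},\qquad \mathcal C:=\{N<\gamma_*k\}\cup\{V>ak\}, \]
where $a>0$ is a constant. The two tests are
\[ \varphi_1=\begin{cases}1&\mbox{if $\mathcal C$ occurs or }T>b\,t^2(\sqrt k+kt^\rho)\\0&\mbox{else,}\end{cases}\qquad
\varphi_2=\begin{cases}1&\mbox{if $\mathcal C$ occurs or }T>z_{1-\lambda}\kappa_\alpha t^2\sqrt N\\0&\mbox{else.}\end{cases} \]
Here $b>0$ is a constant, $\rho$ is the exponent in \eqref{e:F} below, $z_{1-\lambda}$ is the $(1-\lambda)$-quantile of the standard normal distribution function $\Phi$, and
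\[ \kappa_\alpha^2:=\frac{\alpha(\alpha^2+\alpha+6)}{(\alpha+2)(\alpha+3)(\alpha+4)},\qquad\mbox{so that}\quad\kappa_1^2=\frac2{15}. \]

\section{Asymptotic behavior of the tests}\label{s:asymptotic}

We fix constants $\rho\in(0,2]$, $C_F>0$, $0<\gamma_0\le\gamma_1$ and $s_0>0$ with $\gamma_1s_0^\alpha<1$. For the errors we assume that there is a measurable function $\gamma$ with
\begin{equation}\label{e:F}
\gamma_0\le\gamma(x)\le\gamma_1\quad\mbox{and}\quad|G_x(s)-\gamma(x)s^\alpha|\le C_Fs^{\alpha+\rho}\quad\mbox{for all $x$ and all }0<s\le s_0.
\end{equation}
Apart from this, the error distribution may depend on $x$ in any way, and it need not have any moments. For the design we assume that there is a constant $C_L$ with
\begin{equation}\label{e:L}
\|\theta\|_{\alpha+4}\le C_L\|\theta\|_1\quad\mbox{for all }\theta\in\Theta.
\end{equation}
Every fixed finite-dimensional subspace of $\mathcal L^{\alpha+4}(\mu)$ has this property. If $\mu$ is log-concave, for example Gaussian or uniform on a convex body, then the affine functions satisfy \eqref{e:L} with $C_L$ depending only on $\alpha$. This follows from Borell's lemma, see \cite[Section 2.4]{BGVV14}.

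\begin{theorem}\label{t:upper}
Assume \eqref{e:F} and \eqref{e:L}. Let $0<\eta<\gamma_0/\gamma_1$ and $\lambda\in(0,1)$. There are positive constants $a,b,K,C$ such that, whenever $KD\le k\le n/K$,
\begin{enumerate}[(i)]
\item $\Pb(\varphi_1=1)\le\lambda$ for every $g\in\Theta$,
\item $\Pb(\varphi_1=1)\ge1-\lambda$ for every measurable $g$ with $\Delta_\eta(g)\ge Ct\,(k^{-1/4}+t^{\rho/2})$.
\end{enumerate}
They depend only on $\eta$, $\lambda$ and the constants in \eqref{e:F} and \eqref{e:L}, and $a$ does not depend on $\lambda$. For $n\ge K^2D$ the choice $k=KD$ gives a separation of order
\begin{equation}\label{e:rate}
D^{-1/4}\Big(\frac Dn\Big)^{1/\alpha}+\Big(\frac Dn\Big)^{(1+\rho/2)/\alpha}.
\end{equation}
\end{theorem}

If $k/D$ tends to infinity, however slowly, the size can be fixed exactly in the limit. In the next theorem $\mu$, $\Theta$, $g$ and the error distribution may depend on $n$.

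\begin{theorem}\label{t:clt}
Assume that \eqref{e:F} and \eqref{e:L} hold with fixed constants, that $k/D\to\infty$ and that $\sqrt k\,t^\rho\to0$. Let $\eta$, $\lambda$ and $a$ be as in Theorem \ref{t:upper}.
\begin{enumerate}[(i)]
\item If $\inf_{\theta\in\Theta}\sup_x|g(x)-\theta(x)|=O(tk^{-1/4})$, then
\[ \Pb(\varphi_2=1)=\Phi\bigg(\frac{\sqrt k\,\min_{\theta\in\Theta}\int(g-\theta)^2\gamma\,d\mu}{\kappa_\alpha t^2\,(\int\gamma\,d\mu)^{1/2}}-z_{1-\lambda}\bigg)+o(1). \]
In particular, the size of $\varphi_2$ tends to $\lambda$.
\item If $\Delta_\eta(g)/(tk^{-1/4})\to\infty$, then $\Pb(\varphi_2=1)\to1$.
\end{enumerate}
\end{theorem}

The local power in (i) depends on $g$ only through a weighted $\mathcal L^2$-distance. Rapid oscillations are detected as well as slow ones.

We turn to optimality. For a class $\mathcal G$ of alternatives let
\[ \mathcal R(\mathcal G):=\inf_\varphi\Big\{\sup_{g\in\Theta}\Pb(\varphi=1)+\sup_{g\in\mathcal G}\Pb(\varphi=0)\Big\}. \]
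The infimum is over all tests, which may use $\mu$. Both suprema also run over all error distributions that satisfy \eqref{e:F}.

\begin{theorem}\label{t:lower}
Let $\mu$ have a log-concave density on $\mathbb R^d$, where $1\le d\le n$, and let $\Theta$ consist of the affine functions. Let $\alpha\in(0,2)$ and $\eta,\lambda\in(0,1)$.
\begin{enumerate}[(i)]
\item There is $c>0$ such that
\[ \mathcal R\big(\{g\mid g\mbox{ is a quadratic polynomial with }\Delta_\eta(g)\ge c\,d^{-1/4}(d/n)^{1/\alpha}\}\big)\ge1-\lambda. \]
This holds even if the errors are known to be independent of the design and to have a certain fixed density.
\item For every $\varepsilon>0$ there is $c>0$ such that
\[ \mathcal R\big(\{g\mid\Delta_\eta(g)\ge c\,d^{-\varepsilon}(d/n)^{(1+\rho/2)/\alpha}\}\big)\ge1-\lambda. \]
\item If $\eta>\gamma_0/\gamma_1$, then $\mathcal R(\{g\mid\Delta_\eta(g)\ge r\})=1$ for every $r>0$.
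\end{enumerate}
The constants $c$ do not depend on $n$, $d$ or $\mu$.
\end{theorem}

So in this setting the first term of \eqref{e:rate} is optimal up to a constant, and the second is optimal up to an arbitrarily small power of $d$. The first term dominates for $d\le n^{2\rho/(\alpha+2\rho)}$. Write $\dist(g):=\min_{\theta\in\Theta}\|g-\theta\|_2$.

\begin{cor}\label{c:minimax}
In the setting of Theorem \ref{t:lower} let $\eta<\gamma_0/\gamma_1$ and $p\ge2$. Let $\mathcal G(r)$ be either
\[ \{g\mid\Delta_\eta(g)\ge r\}\qquad\mbox{or}\qquad\{g\mid g\mbox{ is a polynomial of degree at most $p$ with }\dist(g)\ge r\}. \]
There are $c,C,n_0>0$, not depending on $n$, $d$ or $\mu$, such that for $n\ge n_0$ and $d\le n^{2\rho/(\alpha+2\rho)}$ we have
\[ \mathcal R\big(\mathcal G(Cr_{n,d})\big)\le\lambda\quad\mbox{and}\quad\mathcal R\big(\mathcal G(cr_{n,d})\big)\ge1-\lambda,\qquad\mbox{where }r_{n,d}:=d^{-1/4}(d/n)^{1/\alpha}. \]
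The upper bound is attained by $\varphi_1$, with tuning constants that do not depend on $p$.
\end{cor}

For $\alpha=\rho=1$ this is the rate $d^{3/4}/n$ in the range $d\le n^{2/3}$.

\begin{remark}
If $\gamma$ is a known constant, every $\eta<1$ is allowed. Then it is enough that $g$ deviates from each affine function by $Cr_{n,d}$ on one per cent of the design. There is no conflict with the slower rate of \cite{RW19}. The least favourable functions there vanish outside a set of small measure, so they have $\Delta_\eta(g)=0$.
\end{remark}

\begin{remark}
Theorem \ref{t:upper} has no counterpart for Gaussian errors whose variance is only known to lie in $[1,2]$. Take a step function with very many independent $\mathcal N(0,1)$ values, observed with variance $1$. By Lemma \ref{l:step} below, its distance $\Delta_\eta$ is bounded away from zero with high probability, and the data cannot be distinguished from those of $g=0$ observed with variance $2$.
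\end{remark}

\section{Discussion and outlook}\label{s:discuss}

A sharp edge of the error distribution provides a measure of the pure noise, much as replicated observations do in the classical lack-of-fit test. This is why linearity of a boundary can be tested without estimating the alternative. A typical use is to test a Cobb--Douglas frontier with many inputs against a translog frontier, which on the logarithmic scale means affine against quadratic. The freedom in $\gamma(x)$ also matters when the observations are maxima over a changing number of units, as record life expectancies are.

Theorem \ref{t:upper} says nothing about functions that agree with an element of $\Theta$ on a set of probability $\eta$, such as a broken line with long pieces. Theorem \ref{t:clt}(i) covers them only locally. In low dimension our test should therefore be used together with a smoothing test such as that of \cite{KM20}.

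We have assumed a random design, independent observations and a known sharpness. We have not optimized the constants or studied finite samples by simulation. We do not know the minimax rate for $\alpha\ge2$, what happens at $\eta=\gamma_0/\gamma_1$, or whether the factor $d^{-\varepsilon}$ in Theorem \ref{t:lower}(ii) can be removed. It would also be useful to drop \eqref{e:L}, which excludes spline spaces of growing dimension.

\begin{appendix}
\section{Proofs}

Subsections \ref{ss:finite} and \ref{ss:pilot} treat the quadratic form $T$ and the estimator $\hat\theta$. Theorems \ref{t:upper} and \ref{t:clt} are proved in Subsections \ref{ss:upper} and \ref{ss:clt}. Subsection \ref{ss:reduction} prepares the lower bounds, and Subsection \ref{ss:lower} proves them.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\eta$, $\lambda$, $\varepsilon$, $p$ and the constants in \eqref{e:F} and \eqref{e:L}, but not on $n$, $D$, $k$, $K$, $\mu$ or $g$. We write $m:=n/2$.

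\subsection{The statistic at finite sample size}\label{ss:finite}

For all $x$, all $v>0$ and all $y\in[0,1]$ we have
\begin{equation}\label{e:G}
c(v\wedge1)^\alpha\le G_x(v)\le C(v\wedge1)^\alpha,\qquad\Big|\frac{G_x(yv)}{G_x(v)}-y^\alpha\Big|\le C(v\wedge1)^\rho.
\end{equation}
For $v$ below a small constant this follows from \eqref{e:F}. For larger $v$ it follows from the monotonicity of $G_x$.

An odd index $i$ belongs to $S$ if and only if $\zeta_i<v_i$. Hence, given $\mathcal F$, the variables $W_i$, $i\in S$, are independent with values in $(0,v_i)$ and
\begin{equation}\label{e:cond}
\Pb\big(W_i>(1-y)v_i\mid\mathcal F\big)=G_{X_i}(yv_i)/G_{X_i}(v_i),\qquad y\in[0,1].
\end{equation}
Let $U$ be a random variable with $\Pb(U>1-y)=y^\alpha$ for $y\in[0,1]$. Its moments are $\Ex[U^j]=j!/((\alpha+1)\cdots(\alpha+j))$. With $\psi(u):=((\alpha+1)u-1)^2-c_\alpha u^2$ they give
\begin{equation}\label{e:psi}
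(\alpha+1)\Ex[U]=1,\qquad\Ex[\psi(U)]=0,\qquad\Ex[\psi(U)^2]=\kappa_\alpha^2.
\end{equation}

In the rest of this subsection all probabilities are conditional, so that $S$, $M$ and $v$ are fixed. Write $(\alpha+1)W=v+\beta+\xi$, where $\beta$ is deterministic and $\xi$ is centred. Then
\begin{equation}\label{e:dec}
\begin{aligned}
T&=|M(v+\beta)|^2+2\xi^\top M(v+\beta)+\sum_{i\ne j}M_{ij}\xi_i\xi_j+\sum_iM_{ii}(\xi_i^2-c_\alpha W_i^2)\\
&=:T_1+T_2+T_3+T_4.
\end{aligned}
\end{equation}

\prf[ of Proposition \ref{p:unbiased}] By \eqref{e:cond}, $W_i/v_i$ is distributed as $U$. So $\beta=0$ and $\xi_i^2-c_\alpha W_i^2=v_i^2\psi(W_i/v_i)$, and $T_2$, $T_3$, $T_4$ are centred by \eqref{e:psi}. The second equality holds because $\hat\theta-t\in\Theta$. \qed\medskip

In the next lemma we allow a set $S_2$ of coordinates to be frozen.

\begin{lemma}\label{l:quad}
Let $v_i>0$ for $i\in S$, and let $W_i$, $i\in S$, be independent. Suppose that $W_i$ has the distribution \eqref{e:cond} for $i\notin S_2$ and equals the constant $v_i/(\alpha+1)$ for $i\in S_2$. Put $Q:=(\sum_iv_i^4)^{1/2}$ and $B:=\sum_iv_i^{2+\rho}$. Then
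\begin{equation}\label{e:moments}
\begin{gathered}
|\beta|^2\le CB,\qquad\Ex[T_2^2]\le CT_1\max_iv_i^2,\qquad\Ex[T_3^2]\le C\sum_iv_i^4(1-M_{ii}),\\
|\Ex[T_4]|\le C(B+Q\,\#S_2),\qquad\Var(T_4)\le CQ^2.
\end{gathered}
\end{equation}
If $N\le C_0k$, $Q^2\le C_0kt^4$ and $\#S_2\le C_0$, then with probability at least $1-\lambda$
\[ \big|T-|Mv|^2\big|\le\tfrac12|Mv|^2+Ct^2(\sqrt k+kt^\rho), \]
where $C$ also depends on $C_0$.
\end{lemma}

\prf For $i\notin S_2$, \eqref{e:G} shows that the first two moments of $W_i/v_i$ differ from those of $U$ by at most $C(v_i\wedge1)^\rho$. With \eqref{e:psi} we get
\[ |\beta_i|\le Cv_i(v_i\wedge1)^\rho,\qquad|\Ex[\xi_i^2-c_\alpha W_i^2]|\le Cv_i^{2+\rho}. \]
For $i\in S_2$ we have $\beta_i=\xi_i=0$ and $W_i^2\le Q$. Moreover $|\xi_i|\le(\alpha+1)v_i$ and $0\le M_{ii}\le1$ for all $i$. Independence now yields all bounds in \eqref{e:moments} except the third. For that one we use
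\[ \Ex[T_3^2]\le C\sum_{i\ne j}M_{ij}^2(v_i^4+v_j^4)\qquad\mbox{and}\qquad\sum_{j:\,j\ne i}M_{ij}^2=M_{ii}(1-M_{ii}). \]

Since $\max_iv_i^2\le Q$, Chebyshev's inequality shows that with probability at least $1-\lambda$
\[ |T_2|+|T_3|+|T_4|\le C\sqrt Q\,(|Mv|+|\beta|)+C(Q+B)\le\tfrac14|Mv|^2+C(Q+B). \]
Further $|T_1-|Mv|^2|\le\frac14|Mv|^2+5|\beta|^2$. Finally $\rho\le2$ implies
\begin{equation}\label{e:B}
B\le t^{2+\rho}(N+Q^2/t^4),
\end{equation}
and the assertion follows. \qed

\subsection{Properties of the linear programming estimator}\label{ss:pilot}

We use the Vapnik--Chervonenkis inequality in the following form \cite[Theorem 8.3.23]{Ve18}. If $P_l$ is the empirical measure of $l$ independent draws from $P$ and the class $\mathcal A$ has VC dimension at most $CD$, then
\begin{equation}\label{e:VC}
\Ex\Big[\sup_{A\in\mathcal A}|P_l(A)-P(A)|\Big]\le C\sqrt{D/l}.
\end{equation}
For a measurable function $u$, let $\mathcal A_u$ consist of the sets $\{x\mid u(x)-\theta(x)\in I\}$, where $\theta\in\Theta$ and $I$ is an interval, and of their complements. Each of these is a Boolean combination of two positivity sets of functions in the span of $u$ and $\Theta$. So $\mathcal A_u$ has VC dimension at most $CD$, by \cite[Theorem 7.2]{Du78} and Sauer's lemma.

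\begin{lemma}\label{l:VC}
Let $s$ be a measurable function, and put $\nu(A):=m\int_AG_x(s(x))\,\mu(dx)$. Denote the total mass of $\nu$ by $\bar\nu$. If $i$ runs through the odd indices, or through the even ones, then
\[ \Ex\Big[\sup_{A\in\mathcal A_u}\big|\#\{i\mid X_i\in A,\ \zeta_i<s(X_i)\}-\nu(A)\big|\Big]\le C\sqrt{D\bar\nu}. \]
\end{lemma}

\prf The number $l$ of indices with $\zeta_i<s(X_i)$ is binomial with mean $\bar\nu$, so $\Ex|l-\bar\nu|\le\sqrt{\bar\nu}$. Given these indices, their design points are i.i.d.\ with distribution $\nu/\bar\nu$. Now apply \eqref{e:VC} conditionally and use Jensen's inequality. \qed\medskip

The next proof uses the constraints closest to the boundary, as \cite{YN24} does for the Chebyshev estimator, together with the small-ball argument of \cite{KM15}.

\begin{lemma}\label{l:pilot}
Assume \eqref{e:F} and \eqref{e:L}, and let $\sup_x|g(x)-\theta_0(x)|\le\tau$ for some $\theta_0\in\Theta$. For every $\lambda\in(0,1)$ there is $C$ such that, if $n\ge CD$, then with probability at least $1-\lambda$
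\[ \|g-\hat\theta\|_{\alpha+4}\le C\big((D/n)^{1/\alpha}+\tau\big). \]
\end{lemma}

\prf Put $\theta:=\theta_0+\tau-\hat\theta$. We may assume $\theta\ne0$. Both $\theta_0+\tau$ and $\hat\theta$ are feasible for the linear program, and $\hat\theta$ is optimal. Hence
\begin{equation}\label{e:LP}
\sum_{i\text{ even}}\theta(X_i)\ge0\qquad\mbox{and}\qquad\theta(X_i)\le\zeta_i+2\tau\quad\mbox{for all even }i.
\end{equation}
Let $\phi_1,\dots,\phi_D$ be an orthonormal basis of $\Theta$, and let $Z$ be the Euclidean norm of the vector with entries $\frac1m\sum_{i\text{ even}}\phi_j(X_i)-\int\phi_j\,d\mu$. Since $\Ex[Z^2]\le D/m$, we have $Z\le1/(2C_L)$ with probability at least $1-\lambda/2$. On this event \eqref{e:LP} and \eqref{e:L} give $\int\theta\,d\mu\ge-Z\|\theta\|_2\ge-\|\theta\|_1/2$. Thus the positive part of $\theta$ has integral at least $\|\theta\|_1/4$. For $A:=\{\theta>\|\theta\|_1/8\}$ we obtain
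\[ \|\theta\|_1/8\le\int_A\theta\,d\mu\le C_L\|\theta\|_1\sqrt{\mu(A)}, \]
so $\mu(A)\ge(8C_L)^{-2}$.

Apply Lemma \ref{l:VC} with the constant $s=(C_1D/n)^{1/\alpha}\le1$. Every set in $\mathcal A_0$ of probability at least $(8C_L)^{-2}$ has $\nu$-mass at least $cC_1D$, while the expected supremum is at most $C\sqrt{C_1}D$. For large $C_1$, with probability at least $1-\lambda/2$, each such set therefore contains a point $X_i$ with $i$ even and $\zeta_i<s$. Then \eqref{e:LP} gives $\|\theta\|_1\le8(s+2\tau)$, and \eqref{e:L} completes the proof. \qed\medskip

Put $e:=(g-\hat\theta)/t$ and $q(x):=t^{-\alpha}G_x(t+te(x))$. If $\Ex'$ denotes the conditional expectation given the even observations, then
\begin{equation}\label{e:q}
\Ex'\Big[\sum_{i\in S}u(X_i)\Big]=k\int uq\,d\mu\quad\mbox{for measurable }u\ge0,\qquad\mbox{and}\qquad q\le C(1+|e|)^\alpha.
\end{equation}

\begin{lemma}\label{l:layer}
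Let $\delta\le\min\{1/4,s_0/2\}$. If $t\le\delta$ and $\|e\|_{\alpha+4}\le\delta$, then
\[ \|q-\gamma\|_1+\frac1k\Ex'\Big[\sum_{i\in S}(v_i/t-1)^4\Big]+\frac1k\Ex'[V]\le C\delta^{\min\{1/2,\alpha,\rho\}}. \]
\end{lemma}

\prf On $\{|e|\le\sqrt\delta\}$ assumption \eqref{e:F} gives $|q-\gamma|\le C(\sqrt\delta+\delta^\rho)$. The complement has probability at most $\sqrt\delta$, so by \eqref{e:q} it contributes at most $C(\sqrt\delta+\delta^\alpha)$ to $\|q-\gamma\|_1$. The second summand equals $\int e^4q\,d\mu\le C\delta^4$. Finally, $W_i>t$ means $\zeta_i<te(X_i)$, and always $W_i\le t(1+|e(X_i)|)$. Hence $\Ex'[V]\le Ck\int|e|^\alpha(1+|e|)^4\,d\mu\le Ck\delta^\alpha$. \qed

\subsection{Proof of Theorem \ref{t:upper}}\label{ss:upper}

Under the alternative we use no information on the accuracy of $\hat\theta$.

\begin{prop}\label{p:power}
Assume \eqref{e:F} and $0<\eta<\gamma_0/\gamma_1$. There is $a>0$ with the following property. For every $\lambda\in(0,1)$ there are $K,c,C>0$ such that, if $KD\le k\le n/K$ and $\Delta_\eta(g)>0$, then with probability at least $1-\lambda$ either $\mathcal C$ occurs or
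\[ N\le Ck\qquad\mbox{and}\qquad T\ge ck\Delta_\eta(g)^2-Ct^2(\sqrt k+kt^\rho). \]
\end{prop}

\prf Since $\gamma_*>\eta\gamma_1$, we can fix $\delta\in(0,1)$ with $\eta\gamma_1(1+\delta)^\alpha+3\delta\le\gamma_*$. Put $s:=(1+\delta)t$ and $r:=\Delta_\eta(g)/2$. Then $\mu(|g-\theta|\le r)<\eta$ for all $\theta\in\Theta$. For large $K$ both $t$ and $\sqrt{Dk}/k$ are small. So Lemma \ref{l:VC} and \eqref{e:F} show that with probability at least $1-\lambda/4$
\begin{equation}\label{e:count}
\begin{aligned}
\#\{i\text{ odd}\mid\zeta_i<s\}&\le Ck,\\
\max_{\theta\in\Theta}\#\{i\text{ odd}\mid\zeta_i<s,\ |g(X_i)-\theta(X_i)|\le r\}&\le\big(\eta\gamma_1(1+\delta)^\alpha+\delta\big)k.
\end{aligned}
\end{equation}

Next we control the set $S_1:=\{i\in S\mid v_i>s\}$ by means of $V$. For $i\in S_1$ put $\omega_i:=(v_i/s)^4>1$, and let $\chi_i$ be the indicator of $\{W_i>v_i/(1+\delta)\}$. Then $V\ge\sum_{i\in S_1}\omega_i\chi_i$. Given $\mathcal F$, the $\chi_i$ are independent. By \eqref{e:cond} and the first part of \eqref{e:G}, their success probabilities are at least some $c_0\in(0,1]$ that does not depend on $\lambda$. We set $a:=c_0\delta/2$.

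Let $w>0$, and consider $\mathcal F$-measurable weights $0\le w_i\le\omega_i\wedge w$ with $\sum_{i\in S_1}w_i\ge\delta k$. The conditional mean of $\sum w_i\chi_i$ is at least $c_0\sum w_i\ge2ak$, and the conditional variance is at most $w$ times the mean. Thus
\[ \Pb(V\le ak\mid\mathcal F)\le\frac{4w}{c_0\sum_{i\in S_1}w_i}. \]
We apply this with $w_i=w=1$, and with $w_i=\omega_i\wedge k$ and $w=k$. For large $K$ and $C_1$ it follows that, outside an event of probability $\lambda/4$, the inequality $V\le ak$ implies
\begin{equation}\label{e:S1}
\#S_1\le\delta k\qquad\mbox{and}\qquad\sum_{i\in S_1}(\omega_i\wedge k)\le C_1k.
\end{equation}

Put $S_2:=\{i\in S_1\mid\omega_i>k\}$. Suppose that $\mathcal C$ does not occur and that \eqref{e:count} and \eqref{e:S1} hold. Then $S\setminus S_1$ has at least $(\gamma_*-\delta)k$ elements, and all of them satisfy $\zeta_i<s$. For each $\theta$ at least $\delta k$ of them have $|g(X_i)-\theta(X_i)|>r$. Moreover $V\le ak\le k$ bounds every $W_i$ by $tk^{1/4}$. Therefore
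\begin{equation}\label{e:event}
\begin{gathered}
N\le Ck,\qquad\#S_2\le C_1,\qquad\sum_{i\in S\setminus S_2}v_i^4\le Ckt^4,\qquad W_i\le tk^{1/4}\ \mbox{ for }i\in S_2,\\
\min_{\theta\in\Theta}\sum_{i\in S\setminus S_1}\big(g(X_i)-\theta(X_i)\big)^2\ge\delta kr^2.
\end{gathered}
\end{equation}

The event \eqref{e:event} is determined by $\mathcal F$ and $(W_i)_{i\in S_2}$. We condition on these and redefine $v_i:=(\alpha+1)W_i$ for $i\in S_2$. On \eqref{e:event} the assumptions of Lemma \ref{l:quad} hold. Also $|Mv|^2\ge\delta kr^2$, because $v$ is unchanged on $S\setminus S_1$. Lemma \ref{l:quad}, with $\lambda/2$ in place of $\lambda$, gives the assertion. \qed\medskip

\prf[ of Theorem \ref{t:upper}] Take $a$ from Proposition \ref{p:power}, and let $g\in\Theta$. We have $t^\alpha\le2/K$, and by Lemma \ref{l:pilot} we have $\|e\|_{\alpha+4}\le CK^{-1/\alpha}$ with probability at least $1-\lambda/4$. On this event the bound of Lemma \ref{l:layer} is arbitrarily small for large $K$.

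Given the even observations, $N$ is binomial with mean $k\int q\,d\mu$. Since $\gamma_*<\gamma_0$ and $k\ge K$, the inequalities of Chebyshev and Markov show for large $K$ that with probability at least $1-\lambda/2$
\[ \gamma_*k\le N\le2\gamma_1k,\qquad V\le ak,\qquad\sum_{i\in S}(v_i/t-1)^4\le k. \]
In particular $\mathcal C$ does not occur. The first and third conditions are $\mathcal F$-measurable and imply $Q^2\le Ckt^4$. As $Mv=0$, Lemma \ref{l:quad} with $S_2=\emptyset$ and $\lambda/2$ provides a constant $b$ for which (i) holds. With $b$ fixed, (ii) follows from Proposition \ref{p:power}. \qed

\subsection{Central limit theorem}\label{ss:clt}

\prf[ of Theorem \ref{t:clt}] Part (ii) follows from Proposition \ref{p:power}, applied with an arbitrarily small error probability.

For (i) write $g=\theta_0+u$ with $\theta_0\in\Theta$ and $|u|\le\tau:=Ctk^{-1/4}$. Lemma \ref{l:pilot} gives $\|e\|_{\alpha+4}=o_P(1)$. Since $t\to0$, Lemma \ref{l:layer} yields $\|q-\gamma\|_1=o_P(1)$ and
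\begin{equation}\label{e:op}
N=k\int\gamma\,d\mu+o_P(k),\qquad V=o_P(k),\qquad\sum_{i\in S}(v_i/t-1)^4=o_P(k).
\end{equation}
Hence $\Pb(\mathcal C)\to0$. From \eqref{e:op} and \eqref{e:B} we get $\max_iv_i^2=o_P(t^2\sqrt k)$ and $B=o_P(t^2\sqrt k)$. Further $|Mv|^2\le N\tau^2=O_P(t^2\sqrt k)$ and $\sum_i(1-M_{ii})\le D=o(k)$. So \eqref{e:moments} shows
\begin{equation}\label{e:T123}
T_1+T_2+T_3=|Mv|^2+o_P(t^2\sqrt k).
\end{equation}

We turn to $T_4$. By \eqref{e:G} and the quantile coupling there are variables $U_i$ with $\Ex[|W_i/v_i-U_i|\mid\mathcal F]\le C(v_i\wedge1)^\rho$ such that, given $\mathcal F$, the pairs $(W_i,U_i)$ are independent and $U_i$ is distributed as $U$. We have $|\xi_i^2-c_\alpha W_i^2-v_i^2\psi(W_i/v_i)|\le Cv_i|\beta_i|$. Thus $T_4-t^2\sum_{i\in S}\psi(U_i)$ has conditional mean $O(B)$, and its conditional variance is at most
\[ C\sum_{i\in S}\Big(v_i^4(v_i\wedge1)^\rho+(v_i^2-t^2)^2+t^4(1-M_{ii})\Big)=o_P(kt^4). \]
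In the last step we used \eqref{e:op}, treating $v_i\le2t$ and $v_i>2t$ separately in the first term and applying the Cauchy--Schwarz inequality in the second. By \eqref{e:psi} and the classical central limit theorem,
\begin{equation}\label{e:T4}
T_4/(\kappa_\alpha t^2\sqrt N)\to\mathcal N(0,1)\quad\mbox{in distribution.}
\end{equation}

It remains to evaluate $|Mv|^2$. Let $w$ be the residual of $u$ after orthogonal projection onto $\Theta$ in $\mathcal L^2(\gamma\,d\mu)$. Then $\int w^2\gamma\,d\mu$ is the minimum in the theorem, and \eqref{e:L} gives $\|w\|_{\alpha+4}\le C\tau$. In what follows $\theta$ ranges over the elements of $\Theta$ with $\|\theta\|_2=1$. If the denominators are positive, then
\begin{equation}\label{e:Mv}
|Mv|^2=\sum_{i\in S}w(X_i)^2-\sup_\theta\frac{\big(\sum_{i\in S}w(X_i)\theta(X_i)\big)^2}{\sum_{i\in S}\theta(X_i)^2}.
\end{equation}
By \eqref{e:q} and H\"older's inequality we have, uniformly over $\|f_1\|_{\alpha+4}\le1$ and $\|f_2\|_{\alpha+4}\le1$,
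\[ \int f_1^2f_2^2(q+\gamma)\,d\mu=O_P(1),\qquad\mbox{and hence}\qquad\int|f_1f_2|\,|q-\gamma|\,d\mu=O_P\big(\|q-\gamma\|_1^{1/2}\big)=o_P(1). \]
Chebyshev's inequality now gives $\sum_{i\in S}w(X_i)^2=k\int w^2\gamma\,d\mu+o_P(k\tau^2)$.

The sum $\sum_{i\in S}w(X_i)\theta(X_i)$ has $\Ex'$-mean $k\int w\theta(q-\gamma)\,d\mu$, which is $o_P(k\tau)$ uniformly in $\theta$. Expanding $\theta$ in an orthonormal basis shows that the deviation from this mean is $O_P(\sqrt{Dk}\,\tau)=o_P(k\tau)$, again uniformly. So the numerator in \eqref{e:Mv} is $o_P(k^2\tau^2)$.

For the denominator, \eqref{e:L} and the Paley--Zygmund inequality give $\mu(|\theta|>1/(2C_L))\ge(2C_L)^{-2}$. We apply Lemma \ref{l:VC} with $s=t+te$, conditionally on the even observations. It shows that $\inf_\theta\sum_{i\in S}\theta(X_i)^2\ge ck$ with probability tending to one. Altogether
\[ |Mv|^2=k\int w^2\gamma\,d\mu+o_P(t^2\sqrt k). \]
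Together with \eqref{e:op}, \eqref{e:T123} and \eqref{e:T4} this proves (i). \qed

\subsection{Reduction to a regular model}\label{ss:reduction}

From now on we work in the setting of Theorem \ref{t:lower}. All statements are invariant under affine changes of the covariates. So we may assume that $\mu$ is isotropic, that is, centred with identity covariance matrix. We need four known facts about independent vectors $X,X',X_1,X_2,\dots$ with an isotropic log-concave distribution on $\mathbb R^d$.
\begin{enumerate}[{(L}1{)}]
\item $\Ex[|y^\top X|^l]\le(Cl)^l|y|^l$ for $y\in\mathbb R^d$ and $l\ge1$, see \cite[Section 2.4]{BGVV14}. By Minkowski's inequality, $\Ex[(X^\top\Omega X)^l]\le C_l(\mathrm{tr}\,\Omega)^l$ for positive semidefinite $\Omega$. In particular $\Ex[|X|^8]\le Cd^4$ and $\Ex[(X^\top X')^4]\le Cd^2$.
\item For every $\lambda\in(0,1)$ there is $C$ such that $\sum_{i=1}^dX_iX_i^\top$ has operator norm at most $Cd$ with probability at least $1-\lambda$, see \cite{ALPT10}.
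\item The density of $X$ is bounded by $C^d$ with a universal $C$. This is the slicing theorem \cite{KL25}; see \cite[Section 2.5]{BGVV14} for the passage from convex bodies to measures.
\item For a polynomial $u\ne0$ of degree at most $p$ and $y>0$ we have $\Pb(|u(X)|\le y\|u\|_2)\le Cp\,y^{1/p}$ with a universal $C$, see \cite[Theorem 8]{CW01}.
\end{enumerate}
By Chebyshev's inequality and (L4), every polynomial $g$ of degree at most $p$ satisfies
\begin{equation}\label{e:equiv}
\sqrt{1-\eta}\,\Delta_\eta(g)\le\dist(g)\le C\Delta_\eta(g).
\end{equation}

Let $\bX$ be the matrix with rows $X_1^\top,\dots,X_n^\top$. A subscript $H\subseteq\{1,\dots,n\}$ selects rows or coordinates, and $R$ denotes the complement of $H$.

\begin{lemma}\label{l:invert}
For every $\lambda\in(0,1)$ there is $c>0$ such that, if $1\le\#H\le d/2$, then with probability at least $1-\lambda$ we have $|\bX_H^\top y|\ge c\sqrt d\,|y|$ for all $y\in\mathbb R^H$.
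\end{lemma}

\prf By (L2) there is $C_1\ge1$ such that $\bX_H$ has norm at most $C_1\sqrt d$ with probability at least $1-\lambda/2$. For a unit vector $y$, the vector $\bX_H^\top y$ is isotropic and log-concave. So (L3) gives $\Pb(|\bX_H^\top y|\le2\delta\sqrt d)\le(C\delta)^d$ for $\delta\in(0,1)$. The unit sphere of $\mathbb R^H$ has a $(\delta/C_1)$-net with at most $(3C_1/\delta)^{d/2}$ points. The union bound over this net is $(3C_1C^2\delta)^{d/2}$, which is at most $\lambda/2$ for small $\delta$. This proves the lemma with $c=\delta$. \qed\medskip

If $\bX_H$ has full row rank, let $\bX_H^+$ be its pseudo-inverse and define
\[ \Pi z:=z_R-\bX_R\bX_H^+z_H,\qquad z\in\mathbb R^n. \]
For $H=\emptyset$ put $\Pi z:=z$. The next lemma says that an unknown linear function absorbs the coordinates in $H$. We write $\TV$ for the total variation distance between the distributions of two random variables.

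\begin{lemma}\label{l:absorb}
Let $\bX$ and $H$ be fixed as above. Let $Z^0,Z^1$ be random vectors in $\mathbb R^n$, and let $\vartheta\sim\mathcal N(0,L^2I_d)$ be independent of them. Then
\[ \limsup_{L\to\infty}\TV(\bX\vartheta-Z^0,\bX\vartheta-Z^1)\le\TV(\Pi Z^0,\Pi Z^1). \]
\end{lemma}

\prf Extend $\Pi z$ by zeros on $H$. Then $\bX\vartheta-z=\bX(\vartheta-\bX_H^+z_H)-\Pi z$. For every $z$ we have $\TV(\vartheta-\bX_H^+z_H,\vartheta)\to0$ as $L\to\infty$. By dominated convergence, $\TV(\bX\vartheta-Z^j,\bX\vartheta-\Pi Z^j)\to0$ for $j=0,1$. The triangle inequality completes the proof. \qed\medskip

We now fix a probability density $f$ on $(0,\infty)$ that is positive and infinitely differentiable, equals $\alpha\gamma_0s^{\alpha-1}$ on $(0,s_0]$, and is a multiple of $e^{-s}$ for large $s$. If $\zeta_i$ has density $f$ and is independent of $X_i$, then \eqref{e:F} holds. Put
\begin{equation}\label{e:sigma}
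\sigma:=(\delta_0d/n)^{1/\alpha},
\end{equation}
where the constant $\delta_0>0$ is so small that $3\delta_0^{1/\alpha}\le s_0\wedge1$ and $3^\alpha\gamma_0\delta_0\le\lambda/16$. Let $\tilde f$ be either $f$ or its convolution with the uniform distribution on $[-\tau,\tau]$ for some $\tau\le\sigma/2$.

Fix an integer $J\ge2$, on which the constants may depend. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. We define a number $\pi$ and a probability density $f_*$ by
\begin{equation}\label{e:split}
(1-\pi)f_*(s)=\chi(s/\sigma)^{2J}\tilde f(s).
\end{equation}
Then $0<\pi\le\gamma_0(3\sigma)^\alpha\le\lambda d/(16n)$. We call $f_*$ the regular part of $\tilde f$. Let $P(z):=\prod_{i\in R}f_*(z_i)$ for $z\in\mathbb R^R$, and let $\|\cdot\|_F$ denote the Frobenius norm.

\begin{lemma}\label{l:regular}
\begin{enumerate}[(i)]
\item If $Z$ has density $P$ and $Z'\sim\mathcal N(0,\Sigma)$ is independent of $Z$, then
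\[ \TV(Z,Z+Z')^2\le C\sigma^{-4}\Big(\sigma^{2\alpha}\|\Sigma\|_F^2+\sigma^\alpha\sum_i\Sigma_{ii}^2\Big). \]
\item For $y\in\mathbb R^R$ we have
\[ \int|(y^\top\nabla)^JP|\le C\sigma^{-J}\Big(1+\sigma^\alpha\sum_i(y_i^2+y_i^{2J})\Big)^{J/2}. \]
\end{enumerate}
\end{lemma}

\prf Let $0\le l\le J$. For $s\ge\sigma$ we have $\tilde f(s)\ge cf(s)$ and $|\tilde f^{(l)}(s)|\le C(s\wedge1)^{-l}f(s)$. So the Leibniz rule gives $|f_*^{(l)}(s)|\le C(s\wedge1)^{-l}\chi(s/\sigma)^Jf(s)$. For $l\ge1$ the functions $\ell_l:=f_*^{(l)}/f_*$, with $0/0:=0$, therefore satisfy
\begin{equation}\label{e:Fisher}
\int\ell_lf_*=0,\qquad\int\ell_l^2f_*\le C\int_\sigma^\infty(s\wedge1)^{-2l}f(s)\,ds\le C\sigma^{\alpha-2l}.
\end{equation}
The last step uses $\alpha<2$. In particular, products of such functions over different sets of coordinates are orthogonal under $P$.

(i) Let $P_s$ be the density of $Z+\sqrt sZ'$. By the heat equation, $\partial_sP_s$ is the convolution of $\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_jP$ with $\mathcal N(0,s\Sigma)$. Convolution with a probability measure does not increase the $\mathcal L^1$-norm. Hence
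\[ \int|P_1-P_0|\le\frac12\int\Big|\sum_{i\ne j}\Sigma_{ij}\ell_1(z_i)\ell_1(z_j)+\sum_i\Sigma_{ii}\ell_2(z_i)\Big|P(z)\,dz. \]
Now use the Cauchy--Schwarz inequality, orthogonality and \eqref{e:Fisher}.

(ii) The function $(y^\top\nabla)^JP/P$ is the sum of the terms $J!\prod_{i:\,l_i>0}y_i^{l_i}\ell_{l_i}(z_i)/l_i!$ over all multi-indices $(l_i)$ with $\sum_il_i=J$. At most $C$ multi-indices share the same support. So the squared $\mathcal L^2(P)$-norm of the sum is at most
\[ C\sigma^{-2J}\sum_{(l_i)}\prod_{i:\,l_i>0}\sigma^\alpha y_i^{2l_i}\le C\sigma^{-2J}\sum_{j=1}^J\Big(\sigma^\alpha\sum_i\sum_{l=1}^Jy_i^{2l}\Big)^j, \]
and the claim follows. \qed\medskip

Our last tool shows that a rough function can imitate independent noise. Let $\Xi,\Xi_1,\Xi_2,\dots$ be i.i.d.\ real random variables. For a partition of $\mathbb R^d$ into sets $A_1,\dots,A_j$ of probability $1/j$ put $u_j:=\sum_{i=1}^j\Xi_i\mathbf 1_{A_i}$.

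\begin{lemma}\label{l:step}
The distribution of $(X_i,u_j(X_i))_{i\le n}$ is within total variation distance $n^2/j$ of that of $n$ independent copies of $(X,\Xi)$, where $X$ and $\Xi$ are independent. If $\sup_y\Pb(|\Xi-y|\le r)<\eta$, then $\Pb(\Delta_\eta(u_j)\ge r)\to1$ as $j\to\infty$.
\end{lemma}

\prf With probability at least $1-n^2/j$ the design points fall into different sets. This gives the first claim.

For the second, draw $l$ independent points from $\mu$, and let $F_l(\theta)$ be the fraction of them at which $|u_j-\theta|\le r$. By \eqref{e:VC}, applied conditionally on $u_j$, the variable $\sup_\theta|F_l(\theta)-\mu(|u_j-\theta|\le r)|$ has mean at most $C\sqrt{D/l}$. Next use the first claim and apply \eqref{e:VC} to the sets $\{(x,y)\mid|y-\theta(x)|\le r\}$. It follows that the positive part of $\sup_\theta F_l(\theta)-\sup_y\Pb(|\Xi-y|\le r)$ has mean at most $C\sqrt{D/l}+l^2/j$. Let first $j$ and then $l$ tend to infinity. \qed

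\subsection{Proof of Theorem \ref{t:lower} and Corollary \ref{c:minimax}}\label{ss:lower}

We put priors on both hypotheses. Then $1-\mathcal R(\mathcal G)$ is at most the total variation distance between the two resulting distributions of the data, plus the prior probability that the alternative is not in $\mathcal G$.

Parts (i) and (ii) share the following scheme. Under both priors $g$ contains the summand $\vartheta^\top x$ from Lemma \ref{l:absorb}, so that the responses are $\bX\vartheta-Z^0$ and $\bX\vartheta-Z^1$. The noise in both $Z^0$ and $Z^1$ has a density that dominates $(1-\pi)f_*$. We generate it by first putting each index into $H$ with probability $\pi$, independently of everything else. For $i\in R$ we then draw from $f_*$, and for $i\in H$ from the normalized remainder.

By Markov's inequality, $\Pb(\#H>d/2)\le\lambda/8$. So by Lemma \ref{l:invert} the event
\[ \mathcal E:=\big\{\#H\le d/2,\ \bX_H\mbox{ has full row rank, and }\bX_H^+\mbox{ has norm at most }C/\sqrt d\big\}, \]
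which is understood to include $H=\emptyset$, has probability at least $1-\lambda/4$. The pair $(\bX,H)$ has the same distribution under both priors. By Lemma \ref{l:absorb} and Fatou's lemma, the upper limit as $L\to\infty$ of the distance between the two distributions of the data is at most
\begin{equation}\label{e:scheme}
\lambda/4+\Ex\big[\mathbf 1_{\mathcal E}\,\TV(\Pi Z^0,\Pi Z^1\mid\bX,H)\big].
\end{equation}
Given $H$ and $\bX_H$, the rows of $\bX_R$ are still independent with distribution $\mu$.\medskip

\prf[ of Theorem \ref{t:lower}(i)] Take $\tilde f=f$ and $J=2$. Under both hypotheses the $\zeta_i$ have density $f$. Under $H_0$ let $g(x)=\vartheta^\top x$. Under the alternative let
\[ g(x)=\vartheta^\top x-u(x),\qquad u(x):=\frac\tau d\,x^\top\Gamma x,\qquad\tau:=c_1\sigma d^{-1/4}, \]
where the $d\times d$ matrix $\Gamma$ has independent standard normal entries. So $u$ is a centred Gaussian field with covariance $\tau^2d^{-2}(x^\top x')^2$. We also write $u$ for the vector $(u(X_i))_{i\le n}$. Then $Z^0=\zeta$ and $Z^1=\zeta+u$.

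Given $\bX$ and $H$, the vectors $\zeta_R$, $\zeta_H$ and $u$ are independent. Hence the distance in \eqref{e:scheme} is at most $\TV(\zeta_R,\zeta_R+\Pi u\mid\bX,H)$. The conditional covariance matrix $\Sigma$ of $\Pi u$ satisfies $\Sigma\preceq2\Sigma'+2\Sigma''$, where, again conditionally,
\[ \Sigma':=\Cov(u_R),\qquad\Sigma'':=\bX_R\Omega\bX_R^\top,\qquad\Omega:=\bX_H^+\Cov(u_H)(\bX_H^+)^\top. \]
By (L1), the diagonal entries of $\Cov(u)$ have second moment at most $C\tau^4$, and the other entries have second moment at most $C\tau^4/d^2$. Therefore
\[ \Ex\big[\mathbf 1_{\mathcal E}\|\Omega\|_F^2\big]\le Cd^{-2}\big(d\tau^4+d^2\cdot\tau^4/d^2\big)\le C\tau^4/d. \]
For fixed $\Omega$ we have $\Ex[(X^\top\Omega X')^2]=\|\Omega\|_F^2$ and $\Ex[(X^\top\Omega X)^2]\le C(\mathrm{tr}\,\Omega)^2\le Cd\|\Omega\|_F^2$. So for both $\mathbf 1_{\mathcal E}\Sigma'$ and $\mathbf 1_{\mathcal E}\Sigma''$ the diagonal entries have second moment at most $C\tau^4$, and the other entries at most $C\tau^4/d$.

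Diagonal entries and Frobenius norms are monotone on positive semidefinite matrices. Thus Lemma \ref{l:regular}(i), \eqref{e:sigma} and $d\le n$ give
\[ \Ex\big[\mathbf 1_{\mathcal E}\,\TV(\Pi Z^0,\Pi Z^1\mid\bX,H)^2\big]\le C\frac{\tau^4}{\sigma^4}\Big(\frac{\sigma^{2\alpha}n^2}d+\sigma^\alpha n\Big)\le Cd\,\frac{\tau^4}{\sigma^4}=Cc_1^4. \]
For small $c_1$ the bound \eqref{e:scheme} is less than $\lambda/2$.

It remains to verify the separation. We claim that $\Ex[\dist(u)^2]\ge c\tau^2$. First, $\Ex[\|u\|_2^2]=\tau^2d^{-2}\Ex[|X|^4]\ge\tau^2$. Let $\phi_0,\dots,\phi_d$ be an orthonormal basis of $\Theta$. The expected squared norm of the projection of $u$ onto $\Theta$ is
\[ \frac{\tau^2}{d^2}\Ex\Big[(X^\top X')^2\sum_j\phi_j(X)\phi_j(X')\Big]\le\frac{\tau^2}{d^2}\sqrt{\Ex[(X^\top X')^4]}\,\sqrt{d+1}\le\frac{C\tau^2}{\sqrt d}. \]
This proves the claim for $d$ above a universal constant.

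For the finitely many other $d$ we use $\Ex[\dist(u)^2]\ge\tau^2d^{-2}\dist(x_1^2)^2$, where $x_1$ is the first coordinate. For affine $\theta$, the function $x_1^2-\theta(x)$ is a monic quadratic in $x_1$. So the set of $x$ with $|x|\le\sqrt{2d}$ and $|x_1^2-\theta(x)|\le\delta$ has volume at most $C\sqrt\delta$. By (L3) its probability is at most $1/4$ for a small constant $\delta$. Since $\mu(|x|\le\sqrt{2d})\ge1/2$, we get $\dist(x_1^2)\ge\delta/2$, and the claim follows.

Now $\dist(u)^2$ is a quadratic polynomial in the Gaussian matrix $\Gamma$. By (L4), applied to $\Gamma$, we have $\dist(u)\ge c\tau$ with probability at least $1-\lambda/2$. By \eqref{e:equiv} this implies $\Delta_\eta(g)\ge c\tau$. \qed\medskip

\prf[ of Theorem \ref{t:lower}(ii)] Fix $J\ge\max\{2,2/\varepsilon\}$, and put
\[ h:=c_1\sigma d^{-1/J},\qquad\tau:=c_2h^{1+\rho/2} \]
with small constants $c_1,c_2\le1/2$. Under the alternative let the $\zeta_i$ have density $f$, and let $g(x)=\vartheta^\top x-u_j(x)$, where $\Xi$ is uniform on $[-\tau,\tau]$. By Lemma \ref{l:step}, with probability tending to one as $j\to\infty$,
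\[ \Delta_\eta(g)\ge\eta\tau/2\ge c\,d^{-\varepsilon}(d/n)^{(1+\rho/2)/\alpha}. \]
By the same lemma we may, at an arbitrarily small cost, take the $Z^1_i$ to be i.i.d.\ and independent of the design, with the density $\tilde f$ of $\zeta_1+\Xi$.

Under $H_0$ let $g(x)=\vartheta^\top x$, and let the $\zeta_i=Z_i^0$ have a density $f_0$ that we now construct. For $0\le l<J$ put $\Psi_l(y):=\alpha\gamma_0\int_0^{2-y}(s+y)^ls^{\alpha-1}\,ds$. This function is smooth on $[-1/2,1/2]$. Since $\Xi$ is centred,
\[ m_l:=\int_{-\infty}^{2h}s^l\big(\tilde f(s)-f(s)\big)\,ds=h^{\alpha+l}\,\Ex\big[\Psi_l(\Xi/h)-\Psi_l(0)\big] \]
satisfies $|m_l|\le C\tau^2h^{\alpha+l-2}$. Let $w$ be the polynomial of degree less than $J$ with $\int_h^{2h}s^lw(s)\,ds=m_l$ for all $l<J$. Rescaling to $[1,2]$ shows $|w|\le C\tau^2h^{\alpha-3}=Cc_2^2h^{\alpha+\rho-1}$ on $[h,2h]$. We put
\[ f_0:=f\,\mathbf 1_{(0,2h]}+w\,\mathbf 1_{[h,2h]}+\tilde f\,\mathbf 1_{(2h,\infty)}. \]
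For small $c_2$ this is a probability density. Its distribution function equals $\gamma_0s^\alpha$ on $[0,h]$ and differs from it by at most $Cc_2^2h^{\alpha+\rho}$ on $[h,2h]$. On $[2h,s_0]$ it coincides with the distribution function of $\tilde f$, which by Taylor's formula differs from $\gamma_0s^\alpha$ by at most $C\tau^2s^{\alpha-2}\le Cc_2^2s^{\alpha+\rho}$. So \eqref{e:F} holds for small $c_2$.

The densities $f_0$ and $\tilde f$ agree on $(\sigma,\infty)$. Hence $f_0=(1-\pi)f_*+\pi q_0$ and $\tilde f=(1-\pi)f_*+\pi q_1$ with probability densities $q_0,q_1$. The difference $q_0-q_1$ is supported in $[-2h,2h]$, and its moments of orders $0,\dots,J-1$ vanish.

Let $y^i$, $i\in H$, be the columns of $\bX_R\bX_H^+$, so that $\Pi z=z_R-\sum_{i\in H}z_iy^i$. We change the distributions of the coordinates in $H$ from $q_0$ to $q_1$, one at a time. By Taylor's formula with integral remainder, the step for $i$ costs at most
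\[ \int\Big|\int P(z+sy^i)\big(q_0(s)-q_1(s)\big)\,ds\Big|\,dz\le Ch^J\int\big|((y^i)^\top\nabla)^JP\big|. \]
On $\mathcal E$ each entry of $y^i$ is the inner product of a row of $\bX_R$ with a vector of norm at most $C/\sqrt d$ that depends only on $\bX_H$. By (L1) and Minkowski's inequality, the variable $\sigma^\alpha\sum_{l\in R}((y_l^i)^2+(y_l^i)^{2J})$ has $\mathcal L^J$-norm at most $C\sigma^\alpha n/d\le C$, given $H$ and $\bX_H$. So Lemma \ref{l:regular}(ii) bounds the expectation in \eqref{e:scheme} by $Cd(h/\sigma)^J=Cc_1^J$. For small $c_1$ this is less than $\lambda/4$, and the assertion follows. \qed\medskip

\prf[ of Theorem \ref{t:lower}(iii)] Let $\Xi=0$ with probability $\gamma_0/\gamma_1$. Otherwise let $\Xi$ be uniform on $[s_0,s_0+L]$, where $L$ is so large that $\gamma_0/\gamma_1+2r/L<\eta$. Under the alternative take $g=-u_j$, and errors that are independent of the design with $G_x(s)=\gamma_1s^\alpha$ on $[0,s_0]$.

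By Lemma \ref{l:step}, $\Pb(\Delta_\eta(g)\ge r)\to1$ as $j\to\infty$. Moreover the data converge in total variation to those of the model with $g=0$ and errors distributed as $-(\zeta_1+\Xi)$. Since $\Pb(\zeta_1+\Xi<s)=\gamma_0s^\alpha$ on $[0,s_0]$, that model belongs to $H_0$ and satisfies \eqref{e:F}. \qed\medskip

\prf[ of Corollary \ref{c:minimax}] Here $D=d+1$, and \eqref{e:L} holds with a constant that depends only on $\alpha$. In the stated range we have $n\ge K^2D$ for large $n$, and \eqref{e:rate} is at most $Cr_{n,d}$. For the first class the claims follow from Theorem \ref{t:upper}, applied with $\lambda/2$, and from Theorem \ref{t:lower}(i). For the second class we use \eqref{e:equiv} in addition. \qed

\end{appendix}

\end{document}
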